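\documentclass[oribib]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\stopbox}{\hfill $\Box$}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\incdeg}{\mbox{\it inc-deg}}
\newcommand{\del}{\mathit{del}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Choice}{\mathrm{Choice}}
\newcommand{\PT}{\mathit{P}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\FPlog}{\mathit{FP}^{\mathit{NP}(\log n)}}
\newcommand{\Let}{\mathit{Let}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}

\title{Inconsistency Degrees under a Single Denial Constraint:
No Dichotomy unless P = NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
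\pagestyle{plain}
\maketitle

\begin{abstract}
The repair-based inconsistency degree of a database is the least fraction of
its tuples that must be deleted to satisfy the integrity constraints. For some
denial constraints, computing it is known to be $\FPlog$-complete in data
complexity. For several classes of constraints it is known to be either
polynomial or $\NP$-hard. We show that, unless $\PT=\NP$, this alternative
fails already for a single denial constraint without constants or built-in
predicates. Equivalently, the resilience of Boolean conjunctive queries with
self-joins then has no $\PT$ versus $\NP$-complete dichotomy under set
semantics. This follows from an unconditional result: for every function
$g(n)\le n$ computable from $1^n$ in logarithmic space, there is a denial
constraint whose inconsistency degree is polynomial-time Turing equivalent to
3-SAT on $g(n)$ variables with padding $1^n$. If $\PT\neq\NP$, it also follows
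that tractability of a given constraint is undecidable. Our constraints have
predicates of large arity and atoms with repeated variables.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints may be close to satisfying
them, or far from it. One way to measure the distance is to count the tuples
that have to be deleted to restore consistency, and divide by the size of the
database. Bertossi \cite{bertossi} studies this {\em inconsistency degree} for
denial constraints (DCs), extending a measure introduced by Kivinen and Mannila
\cite{kivinen} for functional dependencies (FDs). His main complexity result
\cite[Theorem 1]{bertossi}, which builds on \cite{lopatenko}, places the
measure in $\FPlog$ for every fixed set of DCs, and shows that it is complete
for this class for some set. This settles the worst case. It leaves open what
the complexity can be for the other constraints, and how to tell which
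constraints are tractable.

The known answers are dichotomies. Livshits, Kimelfeld and Roy \cite{livshits}
prove that every set of FDs gives a polynomial or an $\NP$-hard problem. For a
single DC, the number of deletions is the {\em resilience} of the conjunctive
query that the DC negates. Freire, Gatterbauer, Immerman and Meliou prove a
dichotomy for queries without self-joins \cite{freire15}, and for a class of
binary queries with self-joins \cite{freire20}. Makhija and Gatterbauer
\cite{makhija} conjecture that a dichotomy holds for all conjunctive queries.
Refining a proposal in \cite{freire20}, they also conjecture that hardness is
always certified by a finite database, called an independent join path. Under
bag semantics, where tuples have multiplicities, Bodirsky,
Semani\v{s}inov\'a and Lutz \cite{bsl} obtain dichotomies for further classes
through valued constraint satisfaction, and this has been extended to unions of
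conjunctive queries on digraphs \cite{bs}. To our knowledge, the general
question has remained open for databases that are sets of tuples, which is the
setting of \cite{bertossi,freire15,freire20}.

In this work we answer that question negatively, assuming $\PT\neq\NP$. The
last step of the argument is Ladner's diagonalization \cite{ladner}. Ruling out
a dichotomy by embedding his intermediate problems is a method due to Feder and
Vardi \cite{feder}, who apply it, among other classes, to monotone monadic SNP
with inequality (see also \cite{bg}). Two obstacles stand in the way of using
it here. First, a DC without built-ins cannot say that two values are
different, so it cannot say that a tape cell has only one successor. Second,
the alternatives among which a repair chooses are tuples of the input. By
leaving tuples out, an input can fix any part of a simulated computation, and
it could then assemble small fragments of computations into an $\NP$-hard
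problem.

We overcome the first obstacle by counting deletions. This enforces a key, but
only on tuples between which the repair really has a choice. We overcome the
second by giving every Boolean variable its own copy of a list of all the
variables. A clause takes effect only after an automaton has checked that the
copies agree and that the list is admissible. An input that makes a copy branch
thereby fixes the value of its variable. Our contributions are as follows:
\begin{enumerate}
\item For every $g(n)\le n$ computable from $1^n$ in logarithmic space, we
construct a single DC whose inconsistency degree is polynomial-time Turing
equivalent to 3-SAT on $g(n)$ variables with padding $1^n$
(Theorem~\ref{thm:main}). The case $g(n)=n$ gives back the completeness result
of \cite{bertossi}.
\item If $\PT\neq\NP$, single DCs realize infinitely many complexities strictly
between polynomial time and $\NP$-hardness (Theorem~\ref{thm:nodich}). The
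resilience dichotomy conjecture is then false under set semantics.
\item For every integer $c\geq 2$, some DC has an inconsistency degree
computable in time $2^{O(\log^c N)}$ on inputs of size $N$, and this is optimal
under the exponential time hypothesis (Corollary~\ref{cor:quasi}).
\item If $\PT\neq\NP$, neither the tractable DCs nor the $\NP$-hard DCs are
recursively enumerable (Theorem~\ref{thm:undec}). Hence no notion of finite,
checkable hardness certificate is both sound and complete.
\end{enumerate}
All of these results concern set semantics and schemas of unrestricted arity.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:choice} introduces
choice problems and expresses each of them by one DC. Section~\ref{sec:aut}
builds a choice problem for padded satisfiability. Section~\ref{sec:comp}
derives the complexity results, and Section~\ref{sec:disc} discusses their
scope. The proofs are in the Appendix.

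\section{Background}\label{sec:back}

\subsection{Databases, denial constraints and the inconsistency measure}

A database $D$ is a finite set of ground atoms, also called tuples or facts. A
{\em Boolean conjunctive query} (BCQ) is a sentence
$Q=\exists\bar x\,(P_1(\bar x_1)\wedge\dots\wedge P_t(\bar x_t))$ with
$t\ge1$. A predicate may occur in several atoms, and a variable may occur
several times in an atom. There are no built-in predicates, and no constants
unless we say so. A {\em match} of $Q$ in $D$ is an assignment of values to the
variables that sends every atom into $D$. A {\em union} of BCQs is a finite,
nonempty disjunction of them. A DC is the negation of a BCQ.

For a set $\Sigma$ of DCs, $\del(D,\Sigma)$ is the least number of tuples whose
deletion from $D$ makes $\Sigma$ true. What remains after such a deletion is a
{\em cardinality repair}. The measure denoted $\incdeg^{c,g_3}$ in
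\cite{bertossi} is, for nonempty $D$,
\[
\incdeg(D,\Sigma):=\frac{\del(D,\Sigma)}{|D|}.
\]
Computing it is the same problem as computing $\del(D,\Sigma)$. For a single DC
$\kappa=\neg Q$ we omit the braces, and $\del(D,\kappa)$ is the resilience of
$Q$ in $D$. The constraints are always fixed, and $D$ is the input.

\begin{example}\label{ex:count}
Let $\Sigma$ consist of $\neg\exists sx\,(K(s)\wedge R^0(s,x)\wedge R^1(s,x))$
and $\neg\exists zsx\,(A(z)\wedge R^0(s,x)\wedge R^1(s,x))$. Let $D_t$ contain
$A(0)$, $K(1)$, and both $R^0(1,i)$ and $R^1(1,i)$ for $1\le i\le t$. The first
DC costs one deletion for every $t\geq1$. If $t=1$, we can spend it on
$R^0(1,1)$ or on $R^1(1,1)$, and this also repairs the second DC. If $t\ge2$,
the only single deletion that repairs the first DC is that of $K(1)$. So
$\del(D_1,\Sigma)=1$ and $\del(D_2,\Sigma)=2$, although $D_1$ and $D_2$ satisfy
the same BCQs. \stopbox
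\end{example}

\subsection{Padded satisfiability and multi-head automata}

Two problems are {\em equivalent} if each has a polynomial-time Turing
reduction to the other. A {\em bound} is an integer-valued function $g$ on the
positive integers, with $0\le g(n)\le n$, that is computable from $1^n$ in
logarithmic space.

We write a clause as a pair $(\bar u,\bar\sigma)$, where
$\bar u=(u_1,u_2,u_3)$ lists three Boolean variables, not necessarily distinct,
and $\bar\sigma\in\{0,1\}^3$. An assignment $\chi$ satisfies it if
$\chi(u_\ell)\ne\sigma_\ell$ for some $\ell$. For a bound $g$, let
\[
\SAT_g:=\{(1^n,\varphi)\ :\ \varphi\text{ is a satisfiable set of clauses over
the variables }1,\dots,g(n)\}.
\]
Not all of these variables have to occur in $\varphi$. This problem is in
$\NP$. It is in $\PT$ if $g(n)=0$ for all large $n$, and it is $\NP$-complete
if $g(n)=n$ for all large $n$.

A {\em two-way $k$-head automaton} has finitely many states and $k$ read-only
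heads on a tape $\lm w\rmk$, where $\lm$ and $\rmk$ are end markers. A
transition $(q,\bar a,q',\bar d)$ applies in state $q$ when head $h$ reads
$a_h$, for $h=1,\dots,k$. It changes the state to $q'$ and moves head $h$ by
$d_h\in\{-1,0,1\}$. Heads cannot leave the tape. We use the classical fact that
a logarithmic-space machine can be effectively converted into such an
automaton, started with all heads on $\lm$, that accepts the same language
\cite{hartmanis}.

\section{Choice Problems and Inconsistency Degrees}\label{sec:choice}

In Example~\ref{ex:count}, the first DC offers a free choice between
$R^0(s,x)$ and $R^1(s,x)$, as long as there is only one such pair for $s$. We
now isolate this mechanism.

A {\em choice schema} is a finite set of predicates, each with an initial
segment of its arguments as its {\em key}. We end the key with a semicolon; if
there is no semicolon, all arguments belong to the key. Each predicate $R$ has
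two {\em copies}, $R^0$ and $R^1$. Given a database $I$ over the copies, a
ground atom $R(\bar a)$ is {\em present} if $I$ contains at least one of
$R^0(\bar a)$ and $R^1(\bar a)$. It is {\em doubled} if $I$ contains both.

\begin{definition}\label{def:choice}\em
A {\em choice instance} is a pair $(I,C)$, where $C$ is a set of doubled atoms
and no atom of $C$ has the same predicate and key values as another doubled
atom. A fact of $I$ is {\em fixed} if it is not a copy of an atom of $C$. A
{\em resolution} is obtained from $I$ by deleting exactly one copy of each atom
of $C$. For a union $\Psi$ of BCQs over the copies, the instance is
{\em positive} if $\Psi$ is false in some resolution. $\Choice(\Psi)$ is the
problem of deciding whether a choice instance is positive. \stopbox
\end{definition}

Note that the key says nothing about atoms that have only one copy in $I$. Note
also that every resolution has the same present atoms as $I$.

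To express $\Choice(\Psi)$ by a DC, we first put it in a normal form that uses
two constants, $0$ and $1$. Give the predicates distinct binary tags, all of
the same length and all beginning with $1$. Write each atom $S(\bar a;\bar b)$
as
\[
R(\mathit{tag}_S,\bar a,0,\dots,0;\ \bar b,0,\dots,0),
\]
for one predicate $R$ with $m$ key arguments and $m'$ further arguments. This
translates queries and instances. Conversely, in an instance over $R$, the
atoms not of this form cannot be used by the translated query. They can be
discarded and the others translated back. So we may assume that
$\Psi=\psi_1\vee\dots\vee\psi_r$ is over $R^0,R^1$ and the constants $0,1$,
that every atom of $\Psi$ has first argument $1$, and that the $\psi_j$ share
no variables.

The DC has four predicates, $H,O,P^0,P^1$. It uses new variables $o$ and $e$ in
place of the two constants, and new variables $\bar s$, $\bar x$ and $\bar y$
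of lengths $m$, $m'$ and $r$. Let $\bar z=(o,e,\bar s)$, and let $\bar o$
consist of $m$ occurrences of $o$. Let $\bar e_j$ be the sequence of length $r$
with $e$ in position $j$ and $o$ elsewhere. Let $\psi_j^*$ be the conjunction
obtained from $\psi_j$ by replacing $0$ with $o$, $1$ with $e$, and then each
atom $R^\sigma(\bar w)$ with $P^\sigma(\bar z,y_j,\bar w)$. The DC
$\kappa_\Psi$ is the negation of the existential closure of the conjunction of
\begin{align}
& H(\bar z), \tag{hub}\\
& P^0(o,e,\bar o,e,\bar s,\bar x)\wedge P^1(o,e,\bar o,e,\bar s,\bar x),
\tag{pair}\\
& \bigwedge_{j=1}^r O(\bar z,\bar e_j)\ \wedge
\bigwedge_{\bar w\in\{o,e\}^{m+m'}}
\bigl(P^0(\bar z,o,\bar w)\wedge P^1(\bar z,o,\bar w)\bigr), \tag{table}\\
& O(\bar z,\bar y)\wedge\psi_1^*\wedge\dots\wedge\psi_r^*. \tag{test}
\end{align}

The groups (table) and (test) use the familiar device of replacing a
disjunction by a truth table and dummy tuples (cf.~\cite{gottlob}). We put the
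table in the constraint itself, so that a database cannot switch off some
disjuncts and keep others. The hub plays the role of $K$ in
Example~\ref{ex:count} when $\bar s\ne\bar o$, and the role of $A$ when
$\bar s=\bar o$.

\begin{proposition}\label{prop:dc}\em
Computing $\del(\cdot,\kappa_\Psi)$, on arbitrary databases, is equivalent to
$\Choice(\Psi)$. Moreover, from a choice instance one can compute in polynomial
time a database $D$ and a number $N$ such that $\del(D,\kappa_\Psi)$ is $N$ if
the instance is positive, and $N+1$ otherwise. \stopbox
\end{proposition}

\section{Automata-Based Specification of Clauses}\label{sec:aut}

\subsection{The query}

Fix a bound $g$. The language $W_g=\{\circ^{g(n)}\bullet^{n}: n\ge1\}$ is
decidable in logarithmic space, so some two-way $k$-head automaton accepts it.
We extend this automaton to a nondeterministic one, $\mathcal A$, with new
states $q_0$ and $q_f$, to be started with all heads on one cell. From $q_0$,
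it checks that this cell carries $\circ$, moves all heads to $\lm$, and runs
the given automaton. On acceptance it moves all heads to $\rmk$. It then moves
them to the left together, and may enter $q_f$ on any cell that carries
$\circ$. Thus:
\begin{itemize}
\item[(A1)] On a tape $\lm w\rmk$ with $w\in\{\circ,\bullet\}^*$, there is a
run from $q_0$ with all heads on cell $i$ to $q_f$ with all heads on cell $j$
iff $w\in W_g$ and both cells carry $\circ$.
\item[(A2)] Every sequence of transitions leading from $q_0$ to $q_f$ contains
one in which the first head reads $\lm$, and one in which it reads $\rmk$.
\end{itemize}

Let $\Gamma=\{\lm,\circ,\bullet,\rmk\}$. The choice schema has the predicates
\[
\Let_a(i),\qquad \Next(v,i;j),\qquad \Prev(v,j;i),\qquad
\Conf_{\bar\sigma,\ell,q}(\bar u,\bar x),
\]
for $a\in\Gamma$, $\bar\sigma\in\{0,1\}^3$, $\ell\in\{1,2\}$ and states $q$ of
$\mathcal A$. Here $\bar u$ has length $3$ and $\bar x$ has length $k$. A value
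$i$ {\em carries} the letter $a$ if $\Let_a(i)$ is present. The $\Next$ and
$\Prev$ atoms with first argument $v$ describe the copy of the tape that
belongs to $v$, and their superscripts hold the truth value of $v$. The $\Conf$
atoms are the configurations of two runs of $\mathcal A$ for the clause
$(\bar u,\bar\sigma)$, one from $u_1$ to $u_2$ and one from $u_2$ to $u_3$.

In formulas, an atom without superscript abbreviates the disjunction of its two
copies. We also abbreviate:
\begin{align*}
\Val^\sigma(v)&:=\exists ij\,(\Next^\sigma(v,i,j)\vee\Prev^\sigma(v,j,i)),\\
\Link_v(i,j)&:=\Next(v,i,j)\wedge\Prev(v,j,i)\wedge
\bigvee_{a\ne\rmk}\Let_a(i)\wedge\bigvee_{a\ne\lm}\Let_a(j),\\
\Link_{\bar u}(i,j)&:=\Link_{u_1}(i,j)\wedge\Link_{u_2}(i,j)\wedge
\Link_{u_3}(i,j).
\end{align*}
For a transition $\delta=(q,\bar a,q',\bar d)$, the formula
$\Step_\delta(\bar u,\bar x,\bar y)$ is a conjunction over the heads $h$. It
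contains $\Let_{a_h}(x_h)$, together with $\Link_{\bar u}(x_h,y_h)$ if $d_h=1$
and $\Link_{\bar u}(y_h,x_h)$ if $d_h=-1$. If $d_h=0$, then $y_h$ is the same
variable as $x_h$. We write $u^k$ for $k$ occurrences of $u$.

The query $\Psi_g$ is the disjunction of the existential closures of the
following formulas, for all $a\ne a'$, all $\bar\sigma$ and $\ell$, and all
transitions $\delta$, with $\delta$ leading from $q$ to $q'$:
\begin{align}
&\Let_a(i)\wedge\Let_{a'}(i),\label{q:let}\\
&\Val^0(v)\wedge\Val^1(v),\label{q:val}\\
&\Conf^1_{\bar\sigma,\ell,q}(\bar u,\bar x)\wedge
\Step_\delta(\bar u,\bar x,\bar y)\wedge
\Conf^0_{\bar\sigma,\ell,q'}(\bar u,\bar y),\label{q:step}\\
&\Val^{\sigma_1}(u_1)\wedge\Conf^0_{\bar\sigma,1,q_0}(\bar u,u_1^k),
\label{q:one}\\
&\Conf^1_{\bar\sigma,1,q_f}(\bar u,u_2^k)\wedge\Val^{\sigma_2}(u_2)\wedge
\Conf^0_{\bar\sigma,2,q_0}(\bar u,u_2^k),\label{q:two}\\
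&\Conf^1_{\bar\sigma,2,q_f}(\bar u,u_3^k)\wedge\Val^{\sigma_3}(u_3).
\label{q:three}
\end{align}
After distributing conjunctions over disjunctions, $\Psi_g$ is a union of BCQs.

\subsection{The formula defined by an arbitrary instance}

Let $(I,C)$ be any choice instance. The relations $\Link$ and $\Step$ depend
only on which atoms are present, so they are the same in all resolutions.

A {\em switch} is a value $v$ that is the first argument of a present $\Next$
or $\Prev$ atom. These are the atoms of $v$, and their copies in $I$ are the
facts of $v$. A switch is {\em free} if all its atoms are in $C$. The instance
is {\em proper} if no value carries two letters and no switch has fixed facts
with both superscripts. An instance that is not proper is negative, by
(\ref{q:let}) and (\ref{q:val}). In a proper instance, the {\em truth value} of
a non-free switch is the superscript of its fixed facts.

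For each triple $\bar u$ of values of $I$ and each $\bar\sigma$, define a
directed graph $G(\bar u,\bar\sigma)$. Its nodes are $\top$, $\bot$, and all
atoms $\Conf_{\bar\sigma,\ell,q}(\bar u,\bar x)$ over the values of $I$, which
we write $(\ell,q,\bar x)$. There is a {\em step edge} from $(\ell,q,\bar x)$
to $(\ell,q',\bar y)$ when $\Step_\delta(\bar u,\bar x,\bar y)$ holds for a
transition $\delta$ from $q$ to $q'$. There are also three {\em literal edges}:
\[
f_1:\top\to(1,q_0,u_1^k),\quad
f_2:(1,q_f,u_2^k)\to(2,q_0,u_2^k),\quad
f_3:(2,q_f,u_3^k)\to\bot .
\]
By convention, $\top$ has only a fixed $1$-copy and $\bot$ has only a fixed
$0$-copy. A {\em blocking walk} has at least one edge, starts at a node with a
fixed $1$-copy, ends at a node with a fixed $0$-copy, and has all its inner
nodes in $C$.

For a proper instance we define a CNF formula $\varphi(I,C)$ over the free
switches. Consider all $\bar u$, $\bar\sigma$ and $J\subseteq\{1,2,3\}$ such
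that $u_\ell$ is a switch for each $\ell\in J$, and some blocking walk of
$G(\bar u,\bar\sigma)$ has $\{f_\ell:\ell\in J\}$ as its set of literal edges.
For each of them take the clause ``$\chi(u_\ell)\neq\sigma_\ell$ for some
$\ell\in J$''. Then substitute the truth values of the non-free switches. The
empty clause may arise.

\begin{lemma}\label{lem:formula}\em
For a proper instance, $\varphi(I,C)$ can be computed in polynomial time. It is
satisfiable iff the instance is positive for $\Psi_g$. \stopbox
\end{lemma}

For a free switch $v$, let $T(v)$ be the weakly connected component of the
value $v$ in the directed graph $\Link_v$. The next lemma is what prevents an
input from gluing small formulas into a large one.

\begin{lemma}\label{lem:tape}\em
Let $u,v$ be distinct free switches of a proper instance that occur in the same
clause of $\varphi(I,C)$. Then $T(u)=T(v)$. This graph is a directed path whose
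letters spell $\lm\circ^{g(n)}\bullet^n\rmk$ for some $n$, and $u$ and $v$ are
among its nodes that carry $\circ$. \stopbox
\end{lemma}

\begin{proposition}\label{prop:sat}\em
$\SAT_g$ has a polynomial-time many-one reduction to $\Choice(\Psi_g)$, and
$\Choice(\Psi_g)$ has a polynomial-time Turing reduction to $\SAT_g$. \stopbox
\end{proposition}

\section{Complexity of the Inconsistency Measure}\label{sec:comp}

Combining the two constructions gives our main result. It needs no
complexity-theoretic assumption.

\begin{theorem}\label{thm:main}\em
For every bound $g$ there is a single DC $\kappa_g$, over four predicates and
without constants or built-ins, such that computing $\incdeg(D,\kappa_g)$ is
polynomial-time Turing equivalent to $\SAT_g$, in data complexity. The schema
and the DC can be computed from a logarithmic-space machine for $g$.
Furthermore, $\SAT_g$ has a polynomial-time many-one reduction to deciding,
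given $D$ and $N$, whether $\del(D,\kappa_g)\le N$. \stopbox
\end{theorem}

The largest bound gives the worst case identified in
\cite{bertossi,lopatenko}. Recall that $\FPlog$ is the class of functions
computable in polynomial time with logarithmically many calls to an $\NP$
oracle.

\begin{corollary}\label{cor:top}\em
For $g(n)=n$, computing $\incdeg(D,\kappa_g)$ is $\FPlog$-complete under metric
reductions. \stopbox
\end{corollary}

Smaller bounds give explicit constraints of quasi-polynomial complexity. The
exponential time hypothesis (ETH) \cite{eth} implies that 3-SAT on $t$
variables cannot be solved in time $2^{o(t)}$.

\begin{corollary}\label{cor:quasi}\em
For every integer $c\ge2$ there is a DC whose inconsistency degree can be
computed in time $2^{O(\log^c N)}$ on inputs of size $N$. Under ETH, it cannot
be computed in time $2^{o(\log^c N)}$. \stopbox
\end{corollary}

To assume only $\PT\ne\NP$, we use Ladner's argument \cite{ladner}, in a form
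that stays within logarithmic space.

\begin{lemma}\label{lem:ladner}\em
Let $g$ be a bound with $\SAT_g\notin\PT$. There is a bound $g'\le g$ such that
$\SAT_{g'}\notin\PT$ and $\SAT_g$ has no polynomial-time Turing reduction to
$\SAT_{g'}$. \stopbox
\end{lemma}

\begin{theorem}\label{thm:nodich}\em
If $\PT\neq\NP$, there are DCs $\kappa_1,\kappa_2,\dots$, without constants or
built-ins, such that computing $\incdeg(D,\kappa_i)$ is neither possible in
polynomial time nor $\NP$-hard, even under Turing reductions. These problems
are pairwise inequivalent. In particular, there is then a BCQ whose resilience
problem under set semantics is neither in $\PT$ nor $\NP$-complete. \stopbox
\end{theorem}

Even without a dichotomy, one could hope to recognize the tractable
constraints, or the hard ones. This is not possible either.

\begin{theorem}\label{thm:undec}\em
Assume $\PT\ne\NP$. Consider the set of DCs whose inconsistency degree is
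computable in polynomial time, and the set of DCs for which computing it is
$\NP$-hard. Neither set is recursively enumerable, and neither has a
recursively enumerable complement. \stopbox
\end{theorem}

The hard constraints in the proof have an $\NP$-complete decision problem, so
the theorem holds for many-one as well as Turing hardness. If every hard query
had a finite certificate of hardness that could be checked by an algorithm,
then searching for certificates would enumerate the hard queries. Hence, if
$\PT\neq\NP$, independent join paths \cite{freire20,makhija} do not
characterize hardness under set semantics, and no other notion of this kind
does.

\section{Extensions and Discussion}\label{sec:disc}

\subsection{Self-joins, triads and arity}

Self-joins are necessary for Theorem~\ref{thm:nodich}, by the dichotomy in
\cite{freire15}. Hardness is characterized there by {\em triads}: three
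non-dominated atoms, any two of which are connected without using the variables
of the third. Triads are also used in \cite{freire20}, which deals mainly with
binary queries with self-joins. The group (test) of $\kappa_\Psi$ has atoms
placed in this way. However, at higher arities such atoms need not cause
hardness, if domination is tested with one map of argument positions per
predicate.

\begin{example}
Consider the BCQ with the atoms $H(o,s)$, $O(o,s,y_1,y_2,y_3)$, and
$P_i(o,s,y_i,o)$ and $P_i(o,o,o,s)$ for $i=1,2,3$. The three atoms
$P_i(o,s,y_i,o)$ are connected as in a triad, and no position of $P_i$ holds
$s$ in both of its atoms. Still, every tuple determines the values of $o$ and
$s$ in all matches that use it, because a tuple that fits both $P_i$-atoms has
four equal values. So the resilience is just the number of $H$-tuples that
occur in a match. \stopbox
\end{example}

The arity of $\kappa_g$ depends on the number of heads and states of the
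automaton, and we have not tried to make it small. Our results leave open
whether there is a dichotomy over unary and binary predicates, or for queries
in which no atom repeats a variable.

\subsection{Weights and other problems in NP}

Proposition~\ref{prop:dc} relies on a hub tuple costing exactly one deletion.
The argument does not apply if the input can give that tuple a large weight or
multiplicity. Our results therefore do not bear on the dichotomy conjecture for
bag semantics studied in \cite{bsl,bs}.

We have not shown that every problem in $\NP$ is equivalent to an inconsistency
degree, as Feder and Vardi did for their class \cite{feder}. The proof uses
that $\SAT_g$ gets no harder when clauses are removed or variables are fixed.
It would be interesting to characterize the polynomial-time degrees that DCs
can realize.

\section*{Appendix. \ Proofs of Results}

\proofof{Proposition \ref{prop:dc}}
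We first compute $\del(D,\kappa_\Psi)$, for an arbitrary $D$, with an oracle
for $\Choice(\Psi)$. Every atom of $\kappa_\Psi$ begins with $o,e$. So we can
partition $D$ by the first two values of its tuples, treat the parts
separately, and add the results. After renaming values, we may assume that all
tuples begin with $0,\epsilon$, where $\epsilon$ is either $0$ or $1$.

Call the tuples $P^\sigma(0,\epsilon,\bar 0,\epsilon,\bar w)$ {\em shared}, and
identify them with the facts $R^\sigma(\bar w)$. All other tuples are
{\em private}. The {\em owner} of a shared tuple is the key part of $\bar w$.
The owner of a private tuple is the sequence of its values in positions
$3,\dots,m+2$. A match is {\em at} $\bar c$ if it sends $\bar s$ to $\bar c$.
The query is fixed, so all matches can be listed in polynomial time. Deleting
$H(0,\epsilon,\bar c)$ destroys all matches at $\bar c$.

\smallskip\noindent{\em Case $\epsilon=0$.}
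Take a match at $\bar c$, and change it by sending $\bar y$ and all variables
of the $\psi_j$ to $0$. The atoms of (test) then coincide with atoms of
(table), so this is again a match. All its tuples have owner $\bar c$. This
includes the $P^\sigma$-tuples of (table) for $\bar c=\bar 0$, which are shared
and have key $\bar 0$. Matches of this kind at different $\bar c$ are disjoint.
Hence $\del(D,\kappa_\Psi)$ is the number of $\bar c$ at which there is a
match.

\smallskip\noindent{\em Case $\epsilon=1$.}
Inspection of the atoms gives the following.
\begin{itemize}
\item[(a)] In a match at $\bar c\ne\bar 0$, all tuples have owner $\bar c$.
Those of (pair) are shared, and the others are private.
\item[(b)] In a match at $\bar 0$, the tuples of $\psi_j^*$ are shared if $y_j$
is sent to $1$. All the remaining tuples of the match have owner $\bar 0$.
\end{itemize}
Let $V$ be the set of $\bar c\neq\bar 0$ at which there is a match, and let
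$N=|V|$. By (a), every repair deletes a tuple of each owner in $V$. Deleting
hubs shows that $N+1$ deletions suffice, and that $N$ suffice if there is no
match at $\bar 0$. Call a set of tuples {\em tight} if it consists of exactly
one tuple of each owner in $V$. It remains to decide, when there is a match at
$\bar 0$, whether deleting some tight set destroys all matches.

A tight set contains no tuple of owner $\bar 0$. If some match at $\bar 0$
sends no $y_j$ to $1$, then by (b) this match survives, and the answer is
$N+1$. So assume that there are matches at $\bar 0$, and that each of them
sends some $y_j$ to $1$. We claim:
\begin{itemize}
\item[(c)] After the deletion of a tight set, there is a match at $\bar 0$ iff
the remaining shared tuples satisfy $\Psi$.
\end{itemize}
Indeed, a match that sends $y_j$ to $1$ contains a match of $\psi_j$ in the
shared tuples. Conversely, suppose that $\psi_j$ has such a match. The groups
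(hub), (pair) and (table) still hold at $\bar 0$, because their tuples have
owner $\bar 0$. Send $y_j$ to $1$ and use the given match for $\psi_j^*$. For
$i\ne j$, send $y_i$ and the variables of $\psi_i$ to $0$. Then
$O(\bar z,\bar y)$ and the atoms of these $\psi_i^*$ are sent to tuples of
(table). This proves (c).

Let $I$ be the set of shared tuples. Let $C$ consist of the doubled atoms whose
key is in $V$ and is the key of no other doubled atom. Then $(I,C)$ is a choice
instance. We show that it is positive iff $\del(D,\kappa_\Psi)=N$.

Suppose that $\Psi$ is false in some resolution. Make the deletions of that
resolution, and delete $H(0,1,\bar c)$ for each $\bar c\in V$ that is not the
key of an atom of $C$. The deleted set is tight. At each $\bar c\in V$, either
(pair) or (hub) now fails. By (c), there is no match at $\bar 0$.

Conversely, suppose that deleting a tight set destroys all matches. Consider a
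$\bar c\in V$ whose deleted tuple is shared. The private tuples of a match at
$\bar c$ survive, and $\bar x$ occurs only in (pair). So no doubled atom with
key $\bar c$ remains. There was at least one before, and a single deletion
affects only one atom. Hence there was exactly one, it belongs to $C$, and the
deleted tuple is one of its copies. It follows that the remaining shared tuples
contain a resolution. By (c) they falsify $\Psi$, and by monotonicity so does
that resolution. This completes the reduction to $\Choice(\Psi)$.

\smallskip\noindent{\em The reduction from $\Choice(\Psi)$.}
Let $(I,C)$ be a choice instance. Discard all atoms whose first argument is not
$1$, since $\Psi$ cannot use them. Let $V$ be the set of keys of the atoms of
$C$, so that $\bar 0\notin V$, and let $N=|V|$. With $o=0$ and $e=1$, let $D$
consist of:
\begin{itemize}
\item the shared tuples for $I\cup\{R^0(\bar 0),R^1(\bar 0)\}$;
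\item the tuples of (hub) and (table) at each $\bar c\in V\cup\{\bar 0\}$;
\item the tuple $O(0,1,\bar c,0,\dots,0)$ for each $\bar c\in V$.
\end{itemize}
The $\bar c\neq\bar 0$ with a match are exactly those in $V$. Every match at
$\bar 0$ sends some $y_j$ to $1$ and, as in (c), there is such a match iff $I$
satisfies $\Psi$. If there is none, the instance is positive and
$\del(D,\kappa_\Psi)=N$. Otherwise, the analysis above extracts from $D$ the
instance $(I\cup\{R^0(\bar 0),R^1(\bar 0)\},C)$, which is positive iff $(I,C)$
is. So $\del(D,\kappa_\Psi)$ is $N$ for a positive instance and $N+1$ for a
negative one. \stopbox

\proofof{Lemma \ref{lem:formula}}
There are polynomially many graphs $G(\bar u,\bar\sigma)$, each of polynomial
size. The possible sets $J$ are found by a graph search that also records which
of the three literal edges have been used. So $\varphi(I,C)$ is computable in
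polynomial time.

Since the instance is proper, (\ref{q:let}) is false in all resolutions. A
resolution falsifies (\ref{q:val}) iff, for each switch $v$, all remaining
facts of $v$ have the same superscript $\chi(v)$. The ways to achieve this
correspond exactly to the assignments $\chi$ that give the non-free switches
their truth values. Fix such a $\chi$. Then $\Val^\sigma(v)$ holds iff $v$ is a
switch and $\chi(v)=\sigma$.

It remains to resolve the $\Conf$ atoms, and this can be done separately for
each $(\bar u,\bar\sigma)$. Call all step edges {\em enabled}, and call
$f_\ell$ enabled if $\Val^{\sigma_\ell}(u_\ell)$ holds. Formulas
(\ref{q:step})--(\ref{q:three}) are false for $(\bar u,\bar\sigma)$ iff no
enabled edge leads from a node that has its $1$-copy in the resolution to a
node that has its $0$-copy. We show that this can be achieved iff no blocking
walk consists of enabled edges.

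Suppose that there is such a walk, and take any resolution. Consider the first
node after the start of the walk that has its $0$-copy; the last node is a
candidate. Its predecessor is the start or an atom of $C$ without its $0$-copy.
In both cases the predecessor has its $1$-copy, so we have a forbidden edge.

Suppose that there is no such walk. Say that a node in $C$ is {\em reached} if
it ends a walk of enabled edges that starts at a node with a fixed $1$-copy and
has all its other nodes in $C$. Keep the $1$-copy of the reached nodes, and the
$0$-copy of the other nodes in $C$. Consider an enabled edge whose source has
its $1$-copy. If its target is in $C$, the target is reached and has no
$0$-copy. If its target is not in $C$, a $0$-copy of the target would be fixed
and would complete a blocking walk. So there is no forbidden edge.

Finally, no graph has a blocking walk of enabled edges iff $\chi$ satisfies all
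the clauses in the definition of $\varphi(I,C)$. \stopbox

\proofof{Lemma \ref{lem:tape}}
We use two observations.
\begin{itemize}
\item[(i)] For a free switch $w$, all in-degrees and out-degrees of $\Link_w$
are at most one. Indeed, all atoms of $w$ are in $C$, and so they are doubled.
By Definition~\ref{def:choice}, for each $i$ at most one atom $\Next(w,i,j)$ is
present, and for each $j$ at most one atom $\Prev(w,j,i)$ is present.
\item[(ii)] In every graph $\Link_w$, a node that carries $\lm$ has no incoming
edge, and a node that carries $\rmk$ has no outgoing edge. A node with edges of
both kinds carries $\circ$ or $\bullet$. This follows from the definition of
$\Link_w$, since no value carries two letters.
\end{itemize}

The clause comes from a blocking walk in some $G(\bar u,\bar\sigma)$. Up to
exchanging $u$ and $v$, this walk uses $f_\ell$ and $f_{\ell'}$, where
$\ell<\ell'$, $u=u_\ell$ and $v=u_{\ell'}$. The edge $f_1$ can only come first
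in a walk, and $f_3$ can only come last. The edge $f_2$ is the only one between
the nodes $(1,\cdot,\cdot)$ and the nodes $(2,\cdot,\cdot)$. Therefore, for
each $p$ with $\ell\le p<\ell'$, the walk contains a sequence of step edges
from $(p,q_0,u_p^k)$ to $(p,q_f,u_{p+1}^k)$.

Let $Z$ be the weakly connected component of $u$ in $\Link_{\bar u}$. In these
one or two sequences the heads start at $u$ and move along edges of
$\Link_{\bar u}$, so they stay in $Z$. Hence $Z$ contains $v$ and, by (A2), a
node that carries $\lm$ and a node that carries $\rmk$. Since $Z$ is a subgraph
of $\Link_u$, it is a directed path or cycle by (i). By (ii), it is a path that
spells $\lm w\rmk$ for some $w\in\{\circ,\bullet\}^*$.

The sequences of step edges are therefore runs of $\mathcal A$ on this tape. By
(A1), $w\in W_g$, and both $u$ and $v$ carry $\circ$. The path $Z$ is a
subgraph of both $\Link_u$ and $\Link_v$. By (i) and (ii), neither of these
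graphs has a further edge incident to a node of $Z$. So $T(u)=Z=T(v)$. \stopbox

\proofof{Proposition \ref{prop:sat}}
Let $(1^n,\varphi)$ be given, with $\varphi$ a set of clauses over
$1,\dots,g(n)$. Inputs not of this form are sent to a fixed instance that is
not proper. Put $t=g(n)+n$. The choice instance has the values $0,\dots,t+1$,
and fixed facts $\Let_a^1(i)$ that make them spell
$\lm\circ^{g(n)}\bullet^n\rmk$. Its other facts are the two copies of the
following atoms, which form $C$:
\begin{itemize}
\item $\Next(v,i,i+1)$ and $\Prev(v,i+1,i)$, for $1\le v\le g(n)$ and
$0\le i\le t$;
\item all atoms $\Conf_{\bar\sigma,\ell,q}(\bar u,\bar x)$ over these values
with $(\bar u,\bar\sigma)\in\varphi$.
\end{itemize}
This is a proper choice instance of polynomial size. Its switches are
$1,\dots,g(n)$, and all of them are free. No $\Conf$ fact is fixed, so a
blocking walk leads from $\top$ to $\bot$ and uses all three literal edges. If
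$(\bar u,\bar\sigma)\in\varphi$, such a walk exists by (A1). Otherwise none
exists, because no node of $G(\bar u,\bar\sigma)$ is in $C$. So
$\varphi(I,C)=\varphi$, and Lemma~\ref{lem:formula} gives the first reduction.

For the second, let $(I,C)$ be arbitrary. Reject if it is not proper, or if
$\varphi(I,C)$ contains the empty clause. Otherwise split $\varphi(I,C)$ into
connected components, where two switches are adjacent if they share a clause.
Components with one switch are solved directly. In any other component,
Lemma~\ref{lem:tape} shows that all switches $v$ have the same path $T(v)$.
This path spells $\lm\circ^{g(n)}\bullet^n\rmk$, where $n$ is at most the
number of values in $I$. By the same lemma, all switches of the component are
among the $g(n)$ nodes of this path that carry $\circ$. Number them by their
positions on the path, and repeat literals in clauses that have fewer than
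three. The component becomes a set $\varphi'$ of clauses over $1,\dots,g(n)$,
and we ask whether $(1^n,\varphi')\in\SAT_g$. By Lemma~\ref{lem:formula}, the
instance is positive iff all components are satisfiable. \stopbox

\proofof{Theorem \ref{thm:main}}
Let $\kappa_g$ be $\kappa_\Psi$ for the normal form $\Psi$ of $\Psi_g$, and
apply Propositions~\ref{prop:dc} and~\ref{prop:sat}. The passages from the
machine for $g$ to $\mathcal A$, then to $\Psi_g$, and then to $\kappa_g$ are
all effective. \stopbox

\proofof{Corollary \ref{cor:top}}
Membership follows by binary search, as in \cite{bertossi}. Computing the size
of a largest clique is $\FPlog$-complete under metric reductions
\cite{krentel}. Given a graph with $t$ vertices, reduce each question ``is
there a clique of size $i$?'', for $1\le i\le t$, to $\SAT_g$. By
Propositions~\ref{prop:sat} and~\ref{prop:dc}, we obtain $D_i$ and $N_i$ such
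that $\del(D_i,\kappa_g)$ is $N_i$ if the answer is yes, and $N_i+1$ otherwise.
Rename values so that the $D_i$ have none in common, and let $D$ be their
union. Every match lies within one $D_i$. So the largest clique has size
$t+\sum_iN_i-|D|\cdot\incdeg(D,\kappa_g)$. \stopbox

\proofof{Corollary \ref{cor:quasi}}
Take $g(n)=\min\{n,\lfloor\log_2n\rfloor^c\}$. On an input of size $N$, the
oracle calls in Theorem~\ref{thm:main} have $n\le N^{O(1)}$. Trying all
assignments answers them in time $2^{O(\log^cN)}$. Conversely, for large $t$, a
set of clauses on $t$ variables is an input to $\SAT_g$ with
$n=2^{\lceil t^{1/c}\rceil}$. It reduces to a database of size
$N=2^{O(t^{1/c})}$. An algorithm with running time $2^{o(\log^cN)}$ would thus
solve 3-SAT in time $2^{o(t)}$. \stopbox

\proofof{Lemma \ref{lem:ladner}}
Let $M_0,M_1,\dots$ be an effective list of all polynomially clocked oracle
machines. We construct $1=n_0<n_1<n_2<\cdots$, and let $g'$ equal $g$ on the
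intervals $[n_{2i},n_{2i+1})$ and $0$ elsewhere. One Turing machine $B$, with
no input, carries out searches $0,1,2,\dots$ in turn. It records its running
time on a separate tape. If search $j$ ends after a total of $t$ steps of $B$,
we put $n_{j+1}=2^t$. This number exceeds $n_j$ and the length of every string
that $B$ has written so far. In search $j$, the values of $g'$ below $n_j$ are
already determined.

In search $2i$, let $h$ agree with $g'$ below $n_{2i}$ and with $g$ from there
on. Since $h$ and $g$ differ in finitely many places, $\SAT_h\notin\PT$. So
$M_i$ with the empty oracle fails to decide $\SAT_h$ on some input, and $B$
finds such an input by exhaustive search. The input is shorter than $n_{2i+1}$,
and $h$ agrees with $g'$ below $n_{2i+1}$. Hence $M_i$ with the empty oracle
does not decide $\SAT_{g'}$.

In search $2i+1$, let $h$ agree with $g'$ below $n_{2i+1}$ and be $0$ from
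there on. Then $\SAT_h\in\PT$. So $M_i$ with oracle $\SAT_h$ fails to decide
$\SAT_g$ on some input, and $B$ finds one. All oracle queries made on it are
shorter than $n_{2i+2}$, so $\SAT_{g'}$ answers them in the same way. Hence
$M_i$ does not reduce $\SAT_g$ to $\SAT_{g'}$.

To compute $g'(n)$, run $B$ for $\lfloor\log_2n\rfloor$ steps and let $j$ be
the number of searches that have ended. Then $n_j\le n<n_{j+1}$. Output $g(n)$
if $j$ is even, and $0$ otherwise. This takes logarithmic space, so $g'$ is a
bound. \stopbox

\proofof{Theorem \ref{thm:nodich}}
Let $g_0(n)=n$. By assumption, $\SAT_{g_0}\notin\PT$. Obtain $g_{i+1}$ from
$g_i$ by Lemma~\ref{lem:ladner}. No $\SAT_{g_i}$ is in $\PT$. Since
$g_{i+1}\le g_i$, the problem $\SAT_{g_{i+1}}$ reduces to $\SAT_{g_i}$: check
the range of the variables, and pass the input on. There is no reduction in the
other direction, so these problems form a strictly descending chain. For
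$i\ge1$, the problem $\SAT_{g_i}$ is not $\NP$-hard, because
$\SAT_{g_{i-1}}\in\NP$ does not reduce to it. Now let $\kappa_i=\kappa_{g_i}$
and apply Theorem~\ref{thm:main}. The statement on resilience follows because
deciding $\del(D,\kappa_i)\le N$ is equivalent to computing
$\del(D,\kappa_i)$. \stopbox

\proofof{Theorem \ref{thm:undec}}
Given a Turing machine $M$, let $g(n)=n$ if $M$ halts on the empty input within
$\lfloor\log_2n\rfloor$ steps, and $g(n)=0$ otherwise. Let $h(n)=n-g(n)$. Both
are bounds, and logarithmic-space machines for them can be computed from $M$.
So can $\kappa_g$ and $\kappa_h$, by Theorem~\ref{thm:main}.

If $M$ halts, then $g(n)=n$ and $h(n)=0$ for all large $n$. In this case
$\kappa_g$ is $\NP$-hard and $\kappa_h$ is tractable. If $M$ does not halt,
then $\kappa_g$ is tractable and $\kappa_h$ is $\NP$-hard. Since $\PT\ne\NP$,
no DC is both. So the halting problem and its complement both have many-one
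reductions to each of the two sets. \stopbox

\end{document}
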